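\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Write}{\mathsf{Write}}
\newcommand{\Scale}{\mathsf{Scale}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1}\ }

\title{Correlating Gaussian Smoothing for Accelerated Random Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian smoothing (GS) minimizes a function by stepping along random directions in proportion to finite differences. Its cost grows linearly with the condition number $\kappa$, and accelerated variants store a second vector. We show that the distribution of the directions can supply the acceleration by itself. We keep the GS update, with one Gaussian direction per iteration and a constant learning rate, and only choose in advance the covariance of the directions across iterations. On every strongly convex quadratic in dimension $d$ whose Hessian has effective rank $\Omega(d)$, the error is then halved in $\widetilde O(d\sqrt\kappa)$ evaluations. With no assumption on the Hessian, $\widetilde O(d\kappa^{1-c_0})$ evaluations suffice for an absolute constant $c_0>0$, and so do $\poly(d)\,\kappa^{1/2+\nu}$ for every $\nu>0$. Independent Gaussian directions need $\Omega(d\min\{\kappa,d\})$ evaluations, even with adaptive step sizes. The proof uses the curvature of the objective as a linear memory.
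\end{abstract}

\section{Introduction}

Many objectives can be evaluated but not differentiated, because they come from a simulator or because there is no room to store a gradient. Large language models, for instance, can be fine-tuned from function values while holding only the parameters and a random seed \cite{mezo}. Methods of this kind are simple, but they are slow on ill-conditioned problems.

The basic method is Gaussian smoothing (GS) \cite{ns}. It draws a Gaussian direction, measures a finite difference along it, and takes a proportional step. In dimension $d$ with condition number $\kappa$, it halves the error in $O(d\kappa)$ iterations. Momentum lowers this to $O(d\sqrt\kappa)$, but changes the optimizer and adds a second vector of state.

Gao and Sener \cite{gs} proposed to leave the optimizer alone and design the distribution of the directions. They minimized the mean squared error (MSE) of one gradient estimate over families with independent entries, and listed dependence among the possible extensions. The resulting changes to the convergence rate are constant factors. This leaves a basic question: how much faster can random search become if we choose its distribution and nothing else?

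For quadratic objectives, we show that this choice can change the exponent of $\kappa$. The gain comes from correlation between iterations, which the MSE of one estimate does not see. Our directions form a centered Gaussian process. Each is an isotropic Gaussian vector, and the whole sequence is drawn before the objective is evaluated. If the effective rank of the Hessian is proportional to $d$, which is the hardest case for GS, the unchanged update attains the rate of momentum up to logarithmic factors. Over all quadratics, the bound $d\kappa$ improves to $\widetilde O(d\kappa^{1-c_0})$, with $c_0$ independent of the dimension.

We also prove that correlation is necessary for these gains. On a quadratic with effective rank at least $d/2$, independent directions need $\Omega(d\min\{\kappa,d\})$ iterations. This covers the distributions of \cite{gs} under every schedule of step sizes and shrinkage factors.

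\section{Related work}

Three lines of work are close to ours.

\mypara{Perturbation design}
Bernoulli directions go back to Spall \cite{spall}. Gao and Sener \cite{gs} and Ma and Huang \cite{mh} optimize the error of a single estimate. Orthogonal ES \cite{oes} couples the directions within one iteration, and Guided ES \cite{ges} adapts them to stored gradient estimates. Dependence across iterations appears in deterministic perturbation sequences \cite{bfmw} and in zig-zag probing \cite{zigzag}, where it cancels estimation noise. We know of no published result in which it improves the exponent of $\kappa$ for general Hessians.

\mypara{Acceleration}
Nesterov and Spokoiny \cite{ns} accelerate GS with momentum, and Yue et al.\ \cite{yue} give sharper spectral bounds for quadratics. With full gradients, step sizes alone accelerate, on quadratics \cite{young53} and on smooth convex functions \cite{ap}; see \cite{yl,jh} for matching lower bounds and \cite{bzz} for a two-step stochastic schedule. Theorem~\ref{thm:lower} shows that this does not carry over to GS when $\kappa\le d$.

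The closest result is Young's theorem on successive over-relaxation \cite{young54}. It obtains a $\sqrt\kappa$ rate from coordinate steps without extra storage, but requires a consistently ordered matrix. Random permutations have been shown to help coordinate descent on particular classes of Hessians \cite{kly}. We assume nothing about the sparsity pattern or the eigenvectors.

\mypara{Computing with occupied memory}
We borrow from algebraic complexity. Commutators of shears that restore a register with unknown contents are due to Ben-Or and Cleve \cite{bc} and underlie catalytic computation \cite{cat}. Isolating the first-order term of a product of matrices is standard in border complexity \cite{biz}. Our nested square-root speedups resemble variable-time amplitude amplification \cite{amb}. Our upper bound on random Schur complements follows the range-finder analysis of \cite{hmt}.

\section{Preliminaries}\label{sec:prelim}

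We fix notation, recall GS, and then state the barrier that motivates Section~\ref{sec:main}.

\subsection{Notation}

The objective is $F(\theta)=F^\star+\frac12(\theta-\theta^\star)^\top H(\theta-\theta^\star)$ on $\R^d$, $d\ge2$, and $\err(\theta)=F(\theta)-F^\star$. Evaluations and arithmetic are exact. The eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_d>0$. The condition number is $\kappa=\lambda_1/\lambda_d$ and the effective rank is $r=\tr H/\lambda_1\in[1,d]$. Norms are Euclidean or spectral. The letter $C$ denotes an absolute constant that may change from line to line.

\subsection{Gaussian smoothing}

With one direction $\epsilon_t$ per iteration and spacing $c>0$, SGD with the antithetic estimator is
\begin{equation}\label{eq:gs}
\theta^{t}=\theta^{t-1}-\eta\,\frac{F(\theta^{t-1}+c\epsilon_t)-F(\theta^{t-1}-c\epsilon_t)}{2c}\,\epsilon_t
=\theta^{t-1}-\eta\,\epsilon_t\epsilon_t^\top\nabla F(\theta^{t-1}).
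\end{equation}
Take independent $\epsilon_t\sim\mathcal N(0,I)$ and $\eta=1/(3\tr H)$. At a point with gradient $g$, the expected decrease is $\eta\|g\|^2-\frac{\eta^2}{2}(\tr H\,\|g\|^2+2g^\top Hg)\ge\frac\eta2\|g\|^2$. Hence
\begin{equation}\label{eq:plain}
\E\err(\theta^T)\le\Big(1-\frac1{3r\kappa}\Big)^T\err(\theta^0).
\end{equation}

\subsection{Convergence with independent directions}

For $r=\Omega(d)$ and $\kappa\le d$, independent directions cannot improve the order of \eqref{eq:plain}. Appendix~\ref{app:lower} contains the proof.

\begin{theorem}\label{thm:lower}
Let $d=2n$ exceed an absolute constant, let $H=\diag(I_n,\kappa^{-1}I_n)$, and let $\err(\theta^0)>0$ be split equally between the two eigenspaces. Let $\epsilon_t=\sigma_t\xi_t$, where the $\xi_t$ are independent and each has IID entries with mean $0$ and variance $1$. Put $\Lambda=\exp\big(CT/(d\min\{\kappa,d\})\big)$.
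\begin{enumerate}
\item[i)] If the $\xi_t$ are Gaussian and $\eta\sigma_t^2\ge0$ is any function of $F,\theta^0,\xi_1,\dots,\xi_{t-1}$, then $\Pr[\err(\theta^T)\le\rho\err(\theta^0)]\le2\rho\Lambda$ for all $\rho>0$.
\item[ii)] If the $\xi_t$ have any laws with finite fourth moments and the $\eta\sigma_t^2\ge0$ are deterministic, then $\E\err(\theta^T)\ge\err(\theta^0)/(2\Lambda)$.
\end{enumerate}
\end{theorem}

\section{Correlated smoothing}\label{sec:main}

We now let the directions share their randomness. Draw $V\in\R^{d\times2d}$ with IID standard normal entries and first column $v_1$. Given deterministic vectors $u_1,\dots,u_T\in\R^{2d}$, run \eqref{eq:gs} with
\begin{equation}\label{eq:cs}
\epsilon_t=Vu_t,\qquad \eta=1/(v_1^\top Hv_1).
\end{equation}
We call this \emph{correlated smoothing}. Each $\epsilon_t$ has law $\mathcal N(0,\|u_t\|^2I)$, and $\E\epsilon_s\epsilon_t^\top=\langle u_s,u_t\rangle I$. The learning rate costs three evaluations, since $v_1^\top Hv_1=F(\theta+v_1)+F(\theta-v_1)-2F(\theta)$. Afterwards, function values influence the run only through $\theta$. The proofs for this section are in Appendix~\ref{app:main}.

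\subsection{Convergence of correlated smoothing}

\begin{theorem}\label{thm:main}
For every spectrum $\lambda_1\ge\dots\ge\lambda_d>0$ there are vectors $u_1,\dots,u_T$ with
\[
T\le d\sqrt\kappa\;\Gamma^{C}\log^C(2\kappa d),\qquad
\Gamma=\Big(2+\frac{\log\kappa}{J}\Big)^{J},\qquad J=1+\log\frac dr,
\]
such that the following holds. For every quadratic with this spectrum, with probability at least $0.9$ over $V$, correlated smoothing satisfies $\err(\theta^T)\le\frac12\err(\theta^0)$ simultaneously for all $\theta^0$.
\end{theorem}

On this event, repeating the same $T$ directions gives linear convergence. The vectors use only a coarse description of the spectrum. For given $d$, $\kappa$ and $r$, the proof produces at most $\Gamma^C$ different sequences, so a grid search over all of them obeys a bound of the same form.

\begin{corollary}\label{cor:main}
With a suitable Gaussian sequence of directions and a constant learning rate, \eqref{eq:gs} reaches relative error $\rho\le1/2$ with probability $0.9$ in $T_0\log(1/\rho)$ iterations, where $T_0$ can be taken to be any of the following:
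\begin{enumerate}
\item[i)] $d\sqrt\kappa\,\log^{O(1)}(2\kappa d)$, if $r=\Omega(d)$;
\item[ii)] $d^{C_\nu}\kappa^{1/2+\nu}$, for every quadratic and every $\nu>0$;
\item[iii)] $d\,\kappa^{1-c_0}\log^C(2d)$, for every quadratic, where $c_0>0$ is absolute.
\end{enumerate}
\end{corollary}

The instance of Theorem~\ref{thm:lower} has $r\ge d/2$. When $\kappa\le d$, correlation therefore saves a factor $\sqrt\kappa$ on it, up to logarithms. Table~\ref{tab} collects the rates.

\begin{table}[t]
\centering
\caption{Iterations to halve the error on quadratics, with one direction per iteration.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Method & Extra vector & $r=\Omega(d)$ & All quadratics\\
\midrule
GS & no & $O(d\kappa)$ & $O(d\kappa)$\\
Independent directions, any schedule & no & $\Omega(d\min\{\kappa,d\})$ & $\Omega(d\min\{\kappa,d\})$\\
GS with momentum \cite{ns} & yes & $O(d\sqrt\kappa)$ & $O(d\sqrt\kappa)$\\
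Correlated smoothing & no & $\widetilde O(d\sqrt\kappa)$ & $\widetilde O(d\kappa^{1-c_0})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The objective as memory}

Acceleration by long steps requires reading many derivatives before acting on any of them, whereas \eqref{eq:gs} acts on each one at once. We get around this by storing numbers in $\theta$. A displacement along a direction of high curvature can be read back through the gradient, and later removed.

For $n\ge1$ and a positive semidefinite matrix $S$, the \emph{machine} $\M(n,S)$ has a state $(z,x)$ with a \emph{register} $z\in\R^n$. Its \emph{instructions}, for arbitrary matrices $U,W$ and $\gamma>0$, are
\[
\Read(U):\ z\leftarrow z+U^\top Sx,\qquad
\Write(W):\ x\leftarrow x+Wz,\qquad
\Scale(\gamma):\ z\leftarrow\gamma z .
\]
A \emph{word} is a product of instructions. Its inverse is a word of the same length.

Write $\theta-\theta^\star=Vy$ and $G=\eta V^\top HV$. Then $G_{11}=1$, and \eqref{eq:gs} becomes $y\leftarrow(I-u_tu_t^\top G)y$. Put $z=(Gy)_1$ and $x=(y_2,y_3,\dots)$, and let $S$ be the Schur complement of $G_{11}$ in $G$.

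\begin{lemma}\label{lem:start}
Every instruction of $\M(1,S)$ is approximated to any accuracy by at most ten iterations of \eqref{eq:gs}. Their vectors $u_t$ depend only on the instruction, the accuracy, and an upper bound on $\|G\|$.
\end{lemma}

\subsection{Enlarging the memory}

In $\M(n,S)$, split $x=(x_A,x_R)$, where $A$ consists of the first $m$ coordinates and $K=S_{AA}$ is invertible. Define
\[
\zeta=x_A+K^{-1}S_{AR}x_R,\quad z'=(z,\zeta),\quad x'=x_R,\quad S'=S_{RR}-S_{RA}K^{-1}S_{AR}.
\]
Then
\begin{equation}\label{eq:split}
(Sx)_A=K\zeta,\qquad (Sx)_R=S'x'+S_{RA}\zeta .
\end{equation}
The machine $\M(n+m,S')$ acts on the same space through the coordinates $(z',x')$. We say that it \emph{absorbs} $A$. Our aim is to simulate it by words of $\M(n,S)$.

A word has \emph{size} at most $B$ if $B$ bounds its length, its coefficients $\|U\|,\|W\|,\gamma^{\pm1}$, and the norms of all products of consecutive instructions and of their inverses. If the matrices $U,W$ in a word vanish outside the rows $A$, then by \eqref{eq:split} the word fixes $x'$ and acts on $z'$ by a matrix $Q$. Fix $q=10^8$. Such a word of size at most $B$ is an \emph{amplifier} for $z'$, of size $B$ and tolerance $\vartheta\le1/10$, if
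\[
\|(Q/q-I)^k\|\le B\vartheta^k\qquad\text{for all }k\ge0 .
\]

A \emph{chain} is a sequence of integers $n_0<\dots<n_b$ with $1.1\le n_k/n_{k-1}\le2$. Starting from $\M(n_0,S)$, \emph{level} $k$ is the machine $\M(n_k,S_k)$ that absorbs the first $n_k-n_0$ coordinates. For $j<k$, let $S[j,k]$ be the leading block of $S_j$ of order $n_k-n_j$. The first lemma turns rough amplifiers into accurate instructions.

\begin{lemma}\label{lem:sim}
Let $B\ge\max\{3,2^b\}$, $\|S\|\le B$ and $S[0,b]\succeq I/B$. Suppose that the spectrum of each $S[k-1,k]$ lies in a given subinterval of $[1/B,B]$ whose endpoints have ratio $\chi_k$. Suppose that each level $k<b$ has an amplifier of size $B$ and length at most $\ell_k$, where $\ell_k\ge2^k$. Then every level-$b$ instruction with coefficient at most $B$ is within $1/B$ of a level-$0$ word of size $B^{Cb}$ and length at most
\[
(2b\log B)^C\sum_{k<b}2^{b-k}\sqrt{\chi_{k+1}}\;\ell_k .
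\]
\end{lemma}

Using this lemma once per level would lose logarithms of the global parameters at every level. We instead apply it along a binary tree, so that most of the losses involve only a few neighboring levels. Suppose we are given numbers $\alpha_1\ge\alpha_2\ge\cdots>0$ and $\beta_0,\beta_1,\dots$, with $\beta_k\ge\alpha_k$, such that
\begin{equation}\label{eq:profile}
\alpha_kI\preceq S[j,k]\preceq4^{k-j}\beta_jI\qquad(j<k).
\end{equation}
Put $\chi_k=4\beta_{k-1}/\alpha_k$ and $w(j,k)=\prod_{j<i\le k}2\sqrt{\chi_i}$.

\begin{lemma}\label{lem:tree}
Assume \eqref{eq:profile} for $k\le b$, scale $S$ so that $\beta_0=1$, and let $w=w(0,b)$. Every level $k\le b$ has an amplifier of length at most $(2+b^{-1}\log w)^{Cb}\,w(0,k)$ and of size $B$, where $\log B\le e^{C\log^2(2b)}\log w$.
\end{lemma}

The cost of reaching level $b$ is thus essentially $\prod_k\sqrt{\chi_k}$. For a general basis this product can be much larger than $\sqrt\kappa$. For a Gaussian basis it nearly telescopes. Let $n_0$ be the largest power of two not exceeding $\max\{1,c_1r\}$, where $c_1$ is a small absolute constant. Let $S$ now be the Schur complement in $G$ of the first $n_0$ coordinates.

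\begin{lemma}\label{lem:random}
The spectrum determines a chain $n_0<\dots<n_b<n_{b+1}=2n_b$, with $0.6d\le n_b\le d$ and $b\le CJ$, and numbers $\alpha_k,\beta_k$ as above, such that
\[
\prod_{k=1}^{b+1}\chi_k\le\kappa\,\Gamma^C .
\]
These numbers and their reciprocals are at most $(2\kappa d)^C$. With probability at least $0.95$, we have $\|G\|\le Cd$, \eqref{eq:profile} holds for $k\le b$, its upper bound holds for $k=b+1$, and the nonzero eigenvalues of $S[b,b+1]$ are at least $\alpha_{b+1}$.
\end{lemma}

To prove Theorem~\ref{thm:main}, we reach a register of length $n_0$ in $\widetilde O(n_0)$ iterations per instruction, climb the chain, move the remaining error into the register, and scale it down.

\section{Discussion}

Our results count function evaluations on noiseless quadratics. The constants are large, $c_0$ is small, and the variances $\|u_t\|^2$ span many orders of magnitude. We do not propose the construction as a practical optimizer, and we report no experiments.

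The full rate $\widetilde O(d\sqrt\kappa)$ is proved only when $r=\Omega(d)$. We do not know whether the factor $\Gamma^C$ is necessary when few directions have high curvature. It is also open whether correlation gives a global speedup beyond quadratics, where the memory would no longer be linear.

\section{Conclusion}

On quadratics, the distribution of the directions can do the work of momentum. The one-iteration laws that are optimized in earlier work cannot achieve this under independent sampling in high dimension, however they are scaled. Correlating Gaussian directions across iterations can, with no change to the update rule.

\appendix

\section{Proofs for Section~\ref{sec:prelim}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $X_t,Y_t$ be the squared norms of the components of $\theta^t-\theta^\star$ with eigenvalues $1$ and $1/\kappa$, each divided by its initial value. Then $\err(\theta^t)/\err(\theta^0)=(X_t+Y_t)/2$. Write $h=\eta\sigma_t^2$. Both parts use a function $\varphi$ that satisfies, for absolute constants $C_2,c_2>0$,
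\begin{equation}\label{eq:phi}
\varphi(h)\le C_2\min\{h,1/n\}\quad(h\ge0),\qquad \varphi(h)\le-c_2\min\{h,1\}\quad(h\ge C_2/n).
\end{equation}
Put $\mu=C_2/(c_2\min\{\kappa,n\})$. Then
\begin{equation}\label{eq:comb}
\varphi(h/\kappa)+\mu\varphi(h)\le\frac{C}{n\min\{\kappa,n\}}\qquad(h\ge0).
\end{equation}
Indeed, the left side is nonpositive for $h\ge C_2/n$, and is at most $C_2^2/(n\kappa)+\mu C_2/n$ otherwise.

\mypara{Part ii)}
Let $e=\theta-\theta^\star$, and let $k\ge1$ be the fourth moment of an entry of $\xi_t$. After one step, the conditional second moment of $e_i$ is
\[
(1-2h\lambda_i+kh^2\lambda_i^2)e_i^2+h^2\sum_{j\ne i}\lambda_j^2e_j^2 .
\]
Summing over an eigenspace gives $\E X_t\ge e^{-\varphi(h)}\E X_{t-1}$ and $\E Y_t\ge e^{-\varphi(h/\kappa)}\E Y_{t-1}$, where $\varphi(h)=-\log(1-2h+nh^2)$ satisfies \eqref{eq:phi}. By \eqref{eq:comb}, $(\E Y_T)(\E X_T)^\mu\ge1/\Lambda$. So one of the two expectations is at least $1/\Lambda$.

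\mypara{Part i)}
Condition on the past and consider the eigenspace with eigenvalue $\lambda$. Its squared norm is multiplied by
\[
R=(1-s\xi)^2+s^2D,\qquad s=h\lambda(\xi+\beta\xi').
\]
Here $\xi,\xi'\sim\mathcal N(0,1)$ and $D\sim\chi^2_{n-1}$ are independent, and $\beta$ is determined by the past. Write $s=\tau Z$, with $Z$ standard normal and $\tau\ge h\lambda$. Then $\E[s\xi\mid Z,D]=h\lambda Z^2$.

Let $a=s\xi$, $u=1+s^2D$ and $v=2a-a^2$, so that $R=u-v$. Minimizing over $s$ gives $R\ge D/(D+\xi^2)$, and also $(2-a)^2\le2+2R$. Therefore
\[
\frac1R=\frac1u+\frac v{u^2}+\frac{v^2}{u^2R}\le\frac1u+\frac{2a}{u^2}+\frac{a^2(3+2\xi^2/D)}{u^2}.
\]
The first term has mean at most $1-2c_3\min\{n\tau^2,1\}$ for an absolute $c_3>0$. Since $s^2/u^2\le\min\{\tau^2Z^2,1/D\}$, the second has mean at most $Ch\lambda\min\{1,1/(n\tau^2)\}$, and the third at most $C\min\{\tau^2,1/n\}$.

Let $n$ be large. If $n\tau^2\le1$, then $\E R^{-1}\le1+Ch\lambda-c_3n(h\lambda)^2$. Otherwise $h\lambda/(n\tau^2)\le n^{-1/2}$, and $\E R^{-1}\le1-c_3$. Thus $\E R^{-1}\le e^{\varphi(h\lambda)}$ for $\varphi(h)=\max\{Ch-c_3nh^2,-c_3\}$, which satisfies \eqref{eq:phi}.

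Let $\Psi_t=(Y_tX_t^\mu)^{-1/(1+\mu)}$. H\"older's inequality and \eqref{eq:comb}, applied at each step, give $\E\Psi_T\le\Lambda$. Relative error at most $\rho$ forces $\Psi_T\ge1/(2\rho)$, and Markov's inequality finishes the proof. \qed

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

Every word below is built from the stated bounds, intervals and words. No other information about $S$ is used. We write $\poly(B)$ for $B^C$, where $B\ge3$. Under our hypotheses, the coordinates of different levels are related by maps of norm $\poly(B)$. Such factors are absorbed by applying a lemma with a power of $B$ in place of $B$. Multiplying $S$ by a known scalar only rescales the coefficients of $\Read$.

\begin{lemma}\label{lem:compose}
Suppose that all products of consecutive matrices among $\Phi_1,\dots,\Phi_\ell$ have norm at most $B$. Perturb each factor by at most $e\le1/(2\ell B)$. Then each such product changes by at most $2\ell B^2e$, and differs from its first-order expansion by at most $2\ell^2B^3e^2$.
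\end{lemma}
\begin{proof}
The terms of order $k$ in the perturbations have total norm at most $B(\ell Be)^k$.
\end{proof}

In particular, we may replace the instructions of a word of size $B$ by words that approximate them to within $1/\poly(B)$. The resulting size is polynomial in the sizes involved, because a run of consecutive instructions consists of a suffix, some whole words, and a prefix.

\subsection{Proof of Lemma~\ref{lem:start}}

Let $(1,g)$ be the first column of $G$, so that $Gy=(z,gz+Sx)$. An iteration with $u=(a,v)$ computes $\pi=(a+g^\top v)z+v^\top Sx$ and performs
\[
z\leftarrow z-(a+g^\top v)\pi,\qquad x\leftarrow x-v\pi .
\]
With $v=0$ it multiplies $z$ by $1-a^2$. So $D_\gamma:z\leftarrow\gamma z$ takes one iteration if $\gamma\le1$. Otherwise it takes two, as $D_\gamma=D_{-1}D_{-\gamma}$.

Let $\Phi_v$ be the iteration with $u=\sqrt s\,(1,v)$. It is $I+O(s)$, and its block from $x$ to $z$ is $-s(1+g^\top v)v^\top S$. For $\gamma=-1/(2s)$, the map $D_\gamma\Phi_vD_{1/\gamma}$ is within $O(s)$ of
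\[
z\leftarrow z+\tfrac12(1+g^\top v)v^\top Sx .
\]
Replacing $(v,\gamma)$ by $(-v,-\gamma)$ gives the same map with $1-g^\top v$ in place of $1+g^\top v$. The product of the two tends to $\Read(v)$ as $s\to0$, uniformly for bounded $G$. The block of $\Phi_v$ from $z$ to $x$ is $-s(1+g^\top v)v$, so the opposite conjugations give $\Write(v)$. \qed

\subsection{Proof of Lemma~\ref{lem:sim}}

We begin with three lemmas. The first repeats the conjugation above when only an amplifier is available.

\begin{lemma}\label{lem:extract}
Let $Q$ be an amplifier for $z'$ of size $B$. For $|s|\le1/B$, let $\Phi(s)$ satisfy $\|\Phi(s)-I\|\le B|s|$, and suppose that its block from $x'$ to $z'$ is within $B|s|^{3/2}$ of $sN$. Then the shear $z'\leftarrow z'+Nx'$ is within $1/B$ of a product of $O(\log^2B)$ factors $Q^{\pm1}$ and $O(\log B)$ factors $\Phi(s)$. All products of consecutive factors, and their inverses, have norm $\poly(B)$. The same holds for the block from $z'$ to $x'$.
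\end{lemma}
\begin{proof}
Let $X=Q/q$ and $Y=I-X$. Binomial expansions give $\|X^kY^j\|\le B(1.1)^k(0.1)^j$ and $\|X^{-k}\|\le B(0.9)^{-k}$. In the expansion of $I=(X+Y)^{2t}$, the terms with fewer than $t$ factors $X$ have total norm at most $B(0.44)^t$. Expanding the other terms in powers of $X$ yields numbers $a_k$ with
\[
\Big\|I-\sum_{k=t}^{2t}a_kX^k\Big\|\le B(0.44)^t,\qquad\sum_k|a_k|\le9^t .
\]
Take $t=\lceil C\log B\rceil$ and $s_k=a_kq^{-k}$, and consider $Q^k\Phi(s_k)Q^{-k}$. Its block from $x'$ to $z'$ differs from $a_kX^kN$ by at most
\[
B^2(1.1q)^k|s_k|^{3/2}\le B^2(33/\sqrt q)^t .
\]
Its other blocks differ from those of $I$ by at most $B^3(14/q)^t$. So it is within $4B^3(33/\sqrt q)^t$ of the shear with block $a_kX^kN$.

Since $\|N\|\le B$, products of these shears have norm at most $2B^211^t$. By Lemma~\ref{lem:compose}, the product over $k$ is within $CtB^7(0.4)^t$ of the shear with block $\sum_ka_kX^kN$. This proves the first claim. For the other block, use $Q^{-k}\Phi(s_k)Q^k$.
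\end{proof}

\begin{lemma}\label{lem:rw}
Let $\M(n+m,S')$ absorb $A$, with $\|S\|,\|K^{-1}\|,m/n\le B$. Let $Q$ be an amplifier for $z'$ of size $B$ and length $\ell$. Every $\Read$ or $\Write$ of $\M(n+m,S')$ with coefficient at most $B$ is within $1/B$ of a word of $\M(n,S)$ of size $\poly(B)$ and length $O((\ell+m/n)\log^2B)$.
\end{lemma}
\begin{proof}
In each case we construct $\Phi(s)$ and apply Lemma~\ref{lem:extract}.

\emph{Reading.} Write the coefficient as $[U_z,U_\zeta]$ and pad it with zero rows on $A$. By \eqref{eq:split}, the block of $\Read(sU_z)$ from $x'$ to $z$ is $sU_z^\top S'$.

Split $A$ into $\lceil m/n\rceil$ groups of at most $n$ coordinates. For one group, let $E$ be its coordinate embedding and let $U$ hold the corresponding columns of $U_\zeta$. Pad both to $n$ columns. Choose $a,a'$ with $aa'=s$ and $|a|=|a'|$, and apply in order
\[
\Read(aU),\quad\Write(a'E),\quad\Read(-aU),\quad\Write(-a'E).
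\]
Up to an error $\poly(B)|s|^{3/2}$, the effect is $x\leftarrow x+sEU^\top Sx$ and $z\leftarrow z-sU^\top SEz$. Multiplying over the groups and including $\Read(sU_z)$ gives $\Phi(s)$ with $N=[U_z,U_\zeta]^\top S'$.

\emph{Writing.} Write the coefficient as $[W_z,W_\zeta]$. One instruction performs $x'\leftarrow x'+sW_zz$.

For the other part, let $\tau=\lceil C\log B\rceil$ and run the word $Q^{-\tau}$ with one change: whenever it adds $Wz$ to $x_A$, the same instruction also adds $-sW_\zeta Wz$ to $x_R$. Then run the unchanged word $Q^\tau$. At $s=0$ the product is $I$, so in general it is within $\poly(B)|s|$ of $I$ by Lemma~\ref{lem:compose}.

The change in $x'$ is exactly $-sW_\zeta$ times the change in $x_A$ during the first half. At $s=0$ the latter is $(Q^{-\tau}z')_\zeta-\zeta$, and $\|Q^{-\tau}\|\le B(0.9q)^{-\tau}$. We obtain $\Phi(s)$ with $N$ within $1/\poly(B)$ of $[W_z,W_\zeta]$.
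\end{proof}

The next lemma is the source of the square root.

\begin{lemma}\label{lem:cheb}
In $\M(n,S)$ with $\|S\|\le B$, let $K=S_{AA}$ have order $m\le n$. Suppose that its nonzero eigenvalues lie in a given subinterval of $[1/B,B]$ with endpoint ratio $\chi$. Suppose that $K$ is invertible, or that $K=S$, in which case put $\zeta=x$. Let $\Pi$ project onto the range of $K$. Let $N\in\R^{n\times m}$ have a left inverse $N^+$, with $\|N\|,\|N^+\|\le B$, and let $Q$ be an amplifier for $z$ of size $B$.

Then $z\leftarrow z+N\Pi\zeta$ is within $1/B$ of a product of $O(\sqrt\chi\log^2B)$ factors $\Read$, $\Write$ and $Q^{\pm1}$. The product has size $\poly(B)$, and its $\Read$ and $\Write$ factors use only the rows $A$.
\end{lemma}
\begin{proof}
Rescale so that the interval is $[1/\chi,1]$, and put $p=N^+z$. The instruction $z\leftarrow z+aNK\zeta$ acts as $p\leftarrow p+aK\zeta$ and fixes $z-Np$. Let $E(a)$ be the instruction $\zeta\leftarrow\zeta+ap$. Let $L$ consist of $p\leftarrow p-\frac12K\zeta$, then $E(1)$, then $p\leftarrow p-\frac12K\zeta$ again.

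Along an eigenvector of $K$ with eigenvalue $\lambda$, put $\cos\phi=1-\lambda/2$. On $(p,\zeta)$ we have, for every integer $k$,
\[
L^k=\begin{pmatrix}\cos k\phi&-\sin\phi\sin k\phi\\ \sin k\phi/\sin\phi&\cos k\phi\end{pmatrix},
\]
interpreted by continuity at $\lambda=0$. Its norm is $O(1+|k|)$. Define
\[
\Phi(s)=\big(L^{-D}E(-sa_D)L^D\big)\cdots\big(L^{-1}E(-sa_1)L\big).
\]
Adjacent powers of $L$ cancel, so this word has length $O(D)$. To first order in $s$, its entry from $\zeta$ to $p$ is $s\,y\sum_ka_k\sin^2k\phi$, where $y=\sin^2\phi=\lambda(1-\lambda/4)$. Either $y=0$ or $y\in[1/(2\chi),1]$.

Let $R$ be the Chebyshev polynomial of degree $D_0=\lceil C\sqrt\chi\log B\rceil$ for the interval $[1/(2\chi),1]$, normalized by $R(0)=1$. Then $|R|\le1/\poly(B)$ on this interval and $|R|\le1$ on $[0,1]$. The polynomial $P(y)=(1-R(y))^2/y$ has degree $D=2D_0-1$ and vanishes at $0$. By Markov's inequality for polynomials, $|P|\le4D_0^2$ on $[0,1]$.

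Expand $P(\sin^2\phi)$ in the functions $\cos2k\phi$. Since $P(0)=0$, this gives
\[
P(\sin^2\phi)=\sum_{k=1}^Da_k\sin^2k\phi,\qquad|a_k|\le16D_0^2 .
\]
With these coefficients the first-order entry is $s(1-R(y))^2$. The first-order block from $\zeta$ to $z$ is therefore $s$ times a matrix within $1/\poly(B)$ of $N\Pi$. Lemma~\ref{lem:compose} bounds the remainder by $\poly(B)s^2$. As $\zeta$ is a linear function of $x$, Lemma~\ref{lem:extract} applies to the splitting $(z,x)$.
\end{proof}

\mypara{Scaling at level $b$}
Fix $k<b$, and put $n=n_k$ and $m=n_{k+1}-n_k$. Let $z$ be the level-$k$ register and $\zeta$ the next absorbed block. Let $\Scale_k$ denote scaling at level $k$. As a linear map it does not depend on the basis of the register, so it is the same whether coordinates are absorbed at once or in stages. We have
\begin{equation}\label{eq:scale}
\Scale_{k+1}(\gamma)=\Delta\,\Scale_k(\gamma')^2,\qquad \gamma'=\gamma^{(n+m)/(2n)},
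\end{equation}
where $\Delta$ acts on $(z,\zeta)$ as $\diag(\gamma^{-m/n}I_n,\gamma I_m)$.

We claim that $\Delta$ is a product of $O(1)$ shears between $z$ and $\zeta$. Partition $[0,m]$ once into $n$ equal intervals and once into $m$ equal intervals. Let $\omega_{ij}$ be the length of the overlap of interval $i$ of the first partition with interval $j$ of the second. Then $\Delta$ is the product, over the pairs with $\omega_{ij}>0$, of the maps $\diag(\gamma^{-\omega_{ij}},\gamma^{\omega_{ij}})$ on $(z_i,\zeta_j)$.

Since $1/10\le m/n\le1$, these pairs form a bipartite graph of degree at most $11$. By K\"onig's theorem it is a union of $11$ matchings. Extend each matching by pairs of weight zero until it covers all of $\zeta$. On each pair,
\[
\diag(a,a^{-1})=\mathsf w(a)\mathsf w(-1),\qquad
\mathsf w(a)=\begin{pmatrix}1&a\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-a^{-1}&1\end{pmatrix}\begin{pmatrix}1&a\\0&1\end{pmatrix}.
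\]
All pairs of a matching can be treated together, which proves the claim.

Each shear from $z$ to $\zeta$ is a level-$k$ $\Write$. Each shear from $\zeta$ to $z$ is covered by Lemma~\ref{lem:cheb}. Using Lemma~\ref{lem:rw} for the level-$k$ instructions, any of these shears is realized to accuracy $B^{-Cb}$ by a level-$0$ word of length $(2b\log B)^C\sqrt{\chi_{k+1}}\,\ell_k$. Here we used $n_k/n_0\le2^k\le\ell_k$.

Now expand \eqref{eq:scale} from level $b$ down to level $0$. The result has $2^b$ level-$0$ scalings and $O(2^{b-k})$ shears at level $k$. Since $|\log\gamma'|\le|\log\gamma|$, all scaling parameters stay in $[1/B,B]$. A prefix of the expansion is a product of $O(1)$ complete scalings and shears from each level. So it and its inverse have norm at most $B^{Cb}$. By Lemma~\ref{lem:compose} we may substitute the approximate shears. This realizes $\Scale_b(\gamma)$ with the stated length and size.

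\mypara{Reading and writing at level $b$}
The word just built uses only the first $n_b-n_0$ coordinates of $x$. For $\gamma=q$ it is an amplifier for level $b$. One more application of Lemma~\ref{lem:rw} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}

Consider the dyadic intervals of integers of length $2^h$, intersected with $(0,b]$, for $0\le h\le\lceil\log_2b\rceil$. To such an interval $I=(j,l]$ attach the machine $\M(n_j,S[j,l]/\beta_j)$, and write $w_I=w(j,l)$. Since $\beta_i\ge\alpha_i$,
\[
4^{l-j}\beta_j/\alpha_l\le\prod_{j<i\le l}\chi_i\le w_I^2 .
\]
Thus all spectral bounds, rescalings and coordinate changes within $I$ are $\poly(w_I)$.

We show by induction on $h$ that this machine has, for each $k\in[j,l]$, an amplifier for level $k$ with tolerance $(1-2^{-h-1})/10$, size $B_I$ and length at most $g_Iw(j,k)$. The numbers $B_I$ and $g_I\ge1$ are defined along the way. For $k=j$ we use $\Scale(q)$.

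If $h=0$, apply Lemma~\ref{lem:sim} with one level to the instruction $\Scale(q)$. We may take $B_I=w_I^C$ and $g_I=(\log B_I)^C$.

Let $h\ge1$, and let $I_1=(j,m]$ and $I_2=(m,l]$ be the two halves. If $I_2$ is empty there is nothing to do. For $k\le m$ we keep the amplifiers of $I_1$. For $k>m$, take the amplifier of $I_2$, which is a word in level-$m$ instructions. Replace each instruction using Lemma~\ref{lem:sim}, with the amplifiers of $I_1$ and with $B=(B_{I_1}B_{I_2}w_I)^C$. Only coordinates up to level $k$ are used. We have
\[
\sum_{j\le i<m}2^{m-i}\sqrt{\chi_{i+1}}\,w(j,i)\le(m-j)\,w(j,m),
\]
so the required length and size bounds hold with
\begin{equation}\label{eq:rec}
B_I=(B_{I_1}B_{I_2}w_I)^{C2^h},\qquad g_I=(\log B_I)^C\,g_{I_1}g_{I_2}.
\end{equation}
To check the tolerance, note that $\|Y^i\|\le B'\vartheta^i$ for all $i$ implies $\|(Y+E)^i\|\le B'(\vartheta+B'\|E\|)^i$, by expanding the power. Here $B'=\poly(B_{I_2}w_I)$ and $w_I\ge2^h$. By Lemma~\ref{lem:compose}, a large enough exponent in the definition of $B$ gives $B'\|E\|\le2^{-h-1}/10$. This completes the induction.

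The quantity $\log w_I$ is additive over halves, so \eqref{eq:rec} gives $\log B_I\le e^{C(h+1)^2}\log w_I$. At the root this is the size bound. There are $N_h=\lceil b/2^h\rceil\le2b/2^h$ intervals at height $h$, and their values $\log w_I$ sum to $\log w$. By \eqref{eq:rec} and concavity of the logarithm,
\[
\log g_{(0,b]}\le C\sum_hN_h\Big[(h+1)^2+\log\Big(2+\frac{\log w}{N_h}\Big)\Big]\le Cb\log\Big(2+\frac{\log w}{b}\Big).
\]
This is the length bound. \qed

\subsection{Proof of Lemma~\ref{lem:random}}

We use two facts about a standard Gaussian matrix $\Omega$. If $\Omega$ has $n$ columns and $\Sigma\succeq0$, then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:g1}
\|\Omega^\top\Sigma\Omega-(\tr\Sigma)I\|\le C\sqrt{\|\Sigma\|\tr\Sigma\,(n+t)}+C\|\Sigma\|(n+t).
\end{equation}
This follows from \cite[Lemma 1]{lm} and a union bound over a $1/4$-net. If the two dimensions of $\Omega$ are $k\ge n$, then
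\begin{equation}\label{eq:g2}
\Pr\Big[\sigma_{\min}(\Omega)\le\frac{p\,(k-n+1)}{e\sqrt k}\Big]\le p^{\,k-n+1}.
\end{equation}
This follows from \cite[Proposition A.3]{hmt} for $n\ge2$ and from the Chernoff bound for $n=1$.

By rotation invariance and scaling, take $H$ diagonal with $\tr H=1$. Then $\E e^{-tv_1^\top Hv_1}\le(1+2t)^{-1/2}$. Together with Markov's inequality and \eqref{eq:g1}, this shows that $1/C\le\eta\le C$ and $\|G\|\le Cd$ with probability $0.99$. We may therefore omit $\eta$ below.

\mypara{Choice of the chain}
Let
\[
\psi(i)=\sum_{l=1}^d\min\{\lambda_l,\lambda_i\},\qquad
\delta=\min\Big\{\frac1{100},\frac J{\log(2\kappa)}\Big\},\qquad s_k=\lfloor\delta n_k\rfloor .
\]
The function $\psi$ is nonincreasing, with values in $[1/\kappa,1]$. Given $n=n_{k-1}<0.6d$, choose $n_k$ as follows.

If $\delta n<1/2$, put $n_k=\lceil1.1n\rceil$, so that $s_k=0$. Otherwise take $\lceil1/(100\delta)\rceil$ integers in $[1.1n,1.2n]$ spaced $2\lfloor1.2\delta n\rfloor+1$ apart. Among them, let $n_k$ minimize $\psi(n_k-s_k)/\psi(n_k+s_k)$. The intervals $[n_k-s_k,n_k+s_k]$ of the candidates are disjoint and lie in the window $[1.08n,1.22n]$. The minimum is therefore at most the ratio of $\psi$ across the window, raised to the power $100\delta$.

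Stop at the first $n_b\ge0.6d$. Then $b\le CJ$, and $n_k+s_k\le d$ for $1\le k\le b$. Each point lies in at most two windows, so
\begin{equation}\label{eq:mismatch}
\prod_{k=1}^b\frac{\psi(n_k-s_k)}{\psi(n_k+s_k)}\le\kappa^{200\delta}\le e^{200J}.
\end{equation}
For a large absolute constant $C_4$ and $1\le k\le b$, put
\[
\alpha_k=\frac{\delta^4\psi(n_k+s_k)}{C_4},\qquad
\beta_k=\frac{C_4\,\psi(n_k-s_k)}{\delta^4},\qquad
\alpha_{b+1}=\frac{\delta^4\psi(d)}{C_4},\qquad\beta_0=\frac{C_4}{\delta^4}.
\]
Round each $\alpha$ down and each $\beta$ up to a power of two. By \eqref{eq:mismatch},
\[
\prod_{k=1}^{b+1}\chi_k\le\kappa\,e^{200J}(C\delta^{-8})^{b+1}\le\kappa\,\Gamma^C .
\]

We apply \eqref{eq:g2} with $p=c_5\delta$, where $c_5$ is a small absolute constant. We apply \eqref{eq:g1} with $t$ a large constant multiple of $n_k$ when the first $n_k$ columns of $V$ are involved.

\mypara{Lower bounds}
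Let $n=n_k$ and $i=n_k+s_k$, and let $\Omega$ consist of the first $n$ columns of $V$. Keeping only the first $i$ rows and using \eqref{eq:g2} gives
\[
\lambda_{\min}(\Omega^\top H\Omega)\ge\delta^4n\lambda_i/C .
\]
Applying \eqref{eq:g1} to $\Sigma=\diag(\min\{\lambda_l,\lambda_i\})\preceq H$ gives
\[
\lambda_{\min}(\Omega^\top H\Omega)\ge\psi(i)/2-C_6n\lambda_i .
\]
Use the second bound if $\psi(i)\ge4C_6n\lambda_i$, and the first otherwise. In either case the smallest eigenvalue is at least $\alpha_k$. Taking a Schur complement does not decrease the smallest eigenvalue, so $S[j,k]\succeq\alpha_kI$.

\mypara{Upper bounds}
Let $n=n_j$, $n'=n_k$ and $i=n_j-s_j$. Split the first $n'$ columns of $V$ as $[\Omega_1,\Omega_2]$, where $\Omega_1$ has $n$ columns. Then
\[
x^\top S[j,k]\,x=\min_a\|H^{1/2}(\Omega_1a+\Omega_2x)\|^2 .
\]
Choose $a$ of least norm such that the first $i$ coordinates of $\Omega_1a+\Omega_2x$ vanish. Apply \eqref{eq:g2} to the first $i$ rows of $\Omega_1$, and \eqref{eq:g1} to those of $\Omega_2$. This gives $\|a\|^2\le C\delta^{-4}(n'/n)\|x\|^2$. By \eqref{eq:g1}, the remaining rows of $H^{1/2}[\Omega_1,\Omega_2]$ have squared norm at most
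\[
C\Big(\sum_{l>i}\lambda_l+n'\lambda_i\Big)\le C(n'/n)\,\psi(i).
\]
Since $(n'/n)^2\le4^{k-j}$, the upper bound in \eqref{eq:profile} follows, also for $k=b+1$.

\mypara{The last block}
For $j=b$ and $k=b+1$, the minimum above is at least $\lambda_d$ times the squared distance from $\Omega_2x$ to the span of $\Omega_1$. The two quantities vanish together. Given $\Omega_1$, the component of $\Omega_2$ orthogonal to this span is a $(d-n_b)\times n_b$ Gaussian matrix. As $2n_b-d\ge0.2d$, \eqref{eq:g2} shows that every nonzero eigenvalue is at least $\delta^2d\lambda_d/C\ge\alpha_{b+1}$.

\mypara{Failure probability}
We have $n_k\ge1.1^k$ and $s_k+1\ge\max\{1,\delta n_k\}$. The uses of \eqref{eq:g2} therefore fail with total probability at most $Cp\log(2/\delta)\le0.02$. There are $O(k)$ uses of \eqref{eq:g1} that involve $n_k\ge k+1$ columns. Their total failure probability is at most $0.02$ by our choice of $t$. \qed

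\subsection{Proof of Theorem~\ref{thm:main}}

We need one more amplifier, to get from a scalar register to a register of length $n_0$.

\begin{lemma}\label{lem:belt}
There is an absolute $\omega>0$ with the following property. In $\M(1,S)$, let $K=I+E$ have order $m$, and suppose that the strictly lower, diagonal and strictly upper parts of $E$ have norm at most $\omega$. Then $(z,\zeta)$ has an amplifier of length and size $O(m)$.
\end{lemma}
\begin{proof}
For $\gamma\in\{1,q\}$, let $P_\gamma$ apply $z\leftarrow\gamma z$ and then, for $i=1,\dots,m$, the round
\[
\zeta_i\leftarrow\zeta_i-z,\qquad z\leftarrow z+(K\zeta)_i,\qquad\zeta_i\leftarrow\zeta_i-z,\qquad z\leftarrow\gamma z .
\]
Let $a_i$ be the value of $z$ before round $i$, and let $e_i$ be the value of $(E\zeta)_i$ when it is read. Write $\zeta$ and $\zeta^+$ for the initial and final vectors. Then
\[
\zeta_i^+=-a_i-e_i,\qquad a_{i+1}=\gamma(\zeta_i+e_i),\qquad e=E_{\rm low}\zeta^++E_{\rm diag}(\zeta-a)+E_{\rm up}\zeta ,
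\]
where $a=(a_1,\dots,a_m)$. For an input of norm one, $\|a\|\le q(1+\|e\|)$ and $\|e\|\le\omega(2\|a\|+\|e\|+2)$. So $\|e\|\le8q\omega$ when $\omega$ is small.

Consequently $P_\gamma/\gamma$ is within $O(q\omega)$ of the signed permutation
\[
(z,\zeta_1,\dots,\zeta_m)\mapsto(\zeta_m,-z,-\zeta_1,\dots,-\zeta_{m-1}).
\]
The word $Q=P_1^{-1}P_q$ then satisfies $\|Q/q-I\|\le1/10$ for small $\omega$. The same estimate places any run of complete rounds within $O(q^2\omega)$ of a signed permutation times a diagonal matrix with entries in $\{1,q\}$. All products of consecutive instructions, and their inverses, are therefore bounded by an absolute constant.
\end{proof}

\mypara{Reaching level $0$}
Suppose $n_0\ge2$, so that $n_0\le c_1r$. Let $\Omega$ consist of the first $n_0$ columns of $V$, and put $E_0=\Omega^\top H\Omega/\tr H-I$. By \eqref{eq:g1} and a union bound, with probability $0.99$ every dyadic diagonal block of $E_0$ of order $m$ has norm at most $C\sqrt{(m+\log n_0)/r}$.

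The strictly lower part of $E_0$ is a sum over $m=2,4,\dots,n_0$ of block diagonal matrices whose blocks are corners of these dyadic blocks. Its norm is thus at most
\[
C\big(\sqrt{n_0}+\log^{3/2}n_0\big)/\sqrt r\le C\sqrt{c_1}.
\]
The same bound holds for the diagonal and strictly upper parts. Dividing by the first diagonal entry and taking its Schur complement changes these bounds only by a constant factor.

For small $c_1$, Lemma~\ref{lem:belt} therefore gives an amplifier of length $O(2^k)$ at each level $k$ of the chain $1,2,4,\dots,n_0$. All spectral intervals of this chain can be taken to be $[1/2,2]$. Let $B\ge(2\kappa d)^C$. By Lemmas~\ref{lem:sim} and~\ref{lem:start}, an instruction with register length $n_0$ and coefficient at most $B$ is realized within $1/B$ by
\begin{equation}\label{eq:base}
n_0\,(\log B)^C
\end{equation}
iterations of \eqref{eq:gs}. If $n_0=1$, this is immediate from Lemma~\ref{lem:start}.

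\mypara{Removing the error at level $b$}
Work also on the event of Lemma~\ref{lem:random}. The total failure probability is below $0.1$. Use only the first $2n_b$ columns of $V$, which span $\R^d$ almost surely. Level $b$ is then $\M(n_b,K)$ with $K=S[b,b+1]$. Let $\Pi$ project onto the range of $K$, let $\gamma=(2\kappa d)^{-C_7}$, and apply
\[
z\leftarrow\gamma z,\qquad z\leftarrow z+\Pi x,\qquad x\leftarrow x-z,\qquad z\leftarrow\gamma z .
\]
By Lemma~\ref{lem:cheb} with $Q=\Scale(q)$, this is realized within $\gamma$ by $O(\sqrt{\chi_{b+1}}\log^2(2\kappa d))$ level-$b$ instructions. The result is within $C\gamma$ of the map $(z,x)\mapsto(0,(I-\Pi)x)$.

In these coordinates, $2\eta\err(\theta)=y^\top Gy=z^\top G'z+x^\top Kx$ for a positive definite matrix $G'$. The eigenvalues of $G'$ and the nonzero eigenvalues of $K$ lie between $(2\kappa d)^{-C}$ and $(2\kappa d)^C$. States with $z=0$ and $Kx=0$ correspond to $Vy=0$, so every $\theta^0$ has a representative with $x=\Pi x$. Hence the error is multiplied by at most $(2\kappa d)^C\gamma^2$, from every starting point. This is at most $1/2$ for large $C_7$, and it remains so after a further perturbation of the map by $\gamma$.

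\mypara{Counting iterations}
Translate this word to level $0$ by Lemma~\ref{lem:sim}, using the amplifiers of Lemma~\ref{lem:tree}. Then translate it to iterations of \eqref{eq:gs} by \eqref{eq:base}. Lemma~\ref{lem:random} gives $\log w(0,b)\le C(J+\log\kappa)$. The function $b\mapsto b\log(2+a/b)$ is increasing for $a\ge0$, so the prefactor in Lemma~\ref{lem:tree} is at most $\Gamma^C$.

By Lemmas~\ref{lem:tree} and~\ref{lem:compose}, both translations can use parameters $B$ with $\log B\le e^{CJ}\log(2\kappa d)$. Since $\Gamma\ge2^J$, the total number of iterations is at most
\[
n_0\,w(0,b+1)\,\Gamma^C\log^C(2\kappa d)\le d\sqrt\kappa\,\Gamma^{C}\log^C(2\kappa d).
\]
The vectors $u_t$ depend only on $d,\kappa,r$, the chain and the numbers $\alpha_k,\beta_k$. They do not depend on $V$, $\theta^\star$ or the eigenvectors of $H$. \qed

\mypara{Size of the grid}
Fix $d,\kappa,r$. There are $(C/\delta)^{CJ}$ chains. Given a chain, the numbers $\alpha_k,\beta_k$ are determined by the $2b+1$ nonnegative integers $\log_2\chi_k$ and $\log_2(\beta_k/\alpha_k)$. Since $\beta_k/\alpha_k\le\chi_{k+1}$, these integers sum to $O(J+\log\kappa)$. There are at most $\Gamma^C$ possibilities in all.

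\subsection{Proof of Corollary~\ref{cor:main}}

Repeat the sequence of Theorem~\ref{thm:main} $\lceil\log_2(1/\rho)\rceil$ times with the same $V$. If $r=\Omega(d)$, then $J=O(1)$, which gives i).

For every $\nu'>0$ and $a\ge0$ we have $\log(2+a)\le\nu'a+C_{\nu'}$. Applying this with $a=(\log\kappa)/J$ gives
\[
T\le C_\nu\,d\,(d/r)^{C_\nu}\,\kappa^{1/2+\nu}\log^C(2d),
\]
and ii) follows from $r\ge1$.

For iii), take $\nu=1/4$ and $c_0=1/(4+4C_{1/4})$. If $d/r\le\kappa^{c_0}$, the last bound is $O(d\kappa^{1-c_0}\log^C(2d))$. Otherwise $r\kappa<d\kappa^{1-c_0}$, and independent directions already suffice by \eqref{eq:plain} and Markov's inequality. \qed

\end{document}
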